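\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\Sy}{\mathcal S}
\newcommand{\Pg}{\mathcal P}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\by}[1]{\xrightarrow{#1}}

\title{Exact Size Exponents for the Global Model-Checking of\\ Ordered Multi-Pushdown Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atig proved that, for an ordered multi-pushdown automaton with $n$ stacks, the predecessors of a regular set of configurations are recognized by a finite automaton of size $N^{2^{O(n)}}$, where $N$ is the size of the input. We determine the exact exponents. For every fixed $n$, we construct in time $O(N^{3\cdot2^{n-1}})$ a nondeterministic automaton with $O(N^{2^n-1})$ states and $O(N^{3\cdot2^{n-1}-1})$ transitions. We prove unconditionally that the number of states is optimal up to a constant factor, and the number of transitions up to a polylogarithmic factor. For the complement, the optimal size and construction time are $2^{\Theta(N^{2^{n-1}})}$. The same bounds hold for the configurations that violate, respectively satisfy, an $\omega$-regular property, where $N$ is now the size of the system times that of a B\"uchi automaton for the negated property. Finally, we replace the ordering by an arbitrary MSO-definable restriction on finite runs that end with empty stacks. We characterize the restrictions under which the set of predecessors is always regular, and give the optimal exponent of the number of states for each of them.
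\end{abstract}

\section*{Introduction}

A concurrent program with recursive procedures needs one stack per thread, and two stacks suffice to simulate a Turing machine. Algorithms for such programs therefore restrict the use of the stacks, for instance by bounding the number of contexts \cite{QR05} or of phases \cite{LMP07}. In an \emph{ordered multi-pushdown automaton} (OMPA) \cite{BCCC96}, pushes are free, but a stack can be popped only when all earlier stacks are empty. OMPA simulate bounded-phase automata, and their emptiness problem is 2ETIME-complete \cite{ABH08}.

Global model checking asks for a finite representation of all the configurations that have a given property. The main theorem of Atig \cite{Atig12} states that, for an OMPA $\M$ with $n$ stacks, the predecessors of a configuration with empty stacks are recognized by a finite automaton whose size and construction time are $O(|\M|^{2^{dn}})$. Regular target sets and $\omega$-regular properties are then reduced to this case. The constant $d$ is not specified. The induction in \cite{Atig12} passes to automata of cubic size each time a stack is removed, so the time exponent that it delivers is at least $3^{n-1}$.

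In this paper, we find the true size of these automata. Put $m=2^{n-1}$. For predecessors, let $N$ be the size of $\M$ plus that of the automaton for the target set. For an $\omega$-regular property, let $N$ be the size of $\M$ times that of a B\"uchi automaton for its negation. For every fixed $n\ge1$ we prove the following worst-case bounds (Theorems \ref{thm-pre}, \ref{thm-omega} and \ref{thm-lower}).

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
Set of configurations & Measure & Upper bound & Lower bound\\
\hline
Predecessors, or violating & states & $O(N^{2m-1})$ & $\Omega(N^{2m-1})$\\
the property & transitions & $O(N^{3m-1})$ & $N^{3m-1}/\mathrm{polylog}\,N$\\
 & time & $O(N^{3m})$ & $N^{3m-1}/\mathrm{polylog}\,N$\\
\hline
Their complements & size and time & $2^{O(N^m)}$ & $2^{\Omega(N^m)}$\\
\hline
\end{tabular}
\end{center}

The lower bounds are unconditional and apply to nondeterministic automata with $\epsilon$-transitions. A gap of about a factor $N$ remains in the third row. We show that lowering the time exponent $3m$ would give a faster recognition algorithm for two-way pushdown automata with $m$ heads (Proposition \ref{prop-time}).

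For the upper bounds, we describe the effect of a symbol of stack $i$ by a relation on $2^{n-i}$-tuples of states, and we compute all these relations in one saturation. For the lower bounds, we show that an OMPA simulates a pushdown program with $m$ registers, and that $m-1$ of the registers can be initialized from the later stacks. A finite automaton reading the first stack must remember $m$ current values and $m-1$ initial ones. The bound on transitions uses, in addition, a small program that accepts a dense set containing no large product.

We then ask which other restrictions on the stacks admit such a theorem. To every MSO-definable restriction on finite runs ending with empty stacks, we attach a \emph{flow number} $\kappa$. It counts the disjoint paths that a run can create between a prefix of its initial configuration and the remaining suffix. The set of predecessors is regular for all multi-pushdown automata exactly when $\kappa$ is finite, and the optimal number of states is then $\Theta(N^{\max(\kappa,1)})$ (Theorem \ref{thm-flow}). The automaton is computable if the restriction also has bounded tree-width.

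\medskip\noindent
{\bf Related works:}
Saturation and repeating heads are standard tools for one stack \cite{BEM97,EHRS00}. The idea of running the automaton of a later stack backwards over the symbols pushed on it is due to Atig \cite{Atig12}. Nested tuples of states like ours also occur in the saturation of Clemente, Parys, Salvati and Walukiewicz \cite{CPSW15}, which reproves the doubly exponential bound in a more general model. Bounds on tree-width \cite{MP11} and split-width \cite{CGK12} give further algorithms for emptiness, the latter with an exponent $O(2^n)$. Thus the order of magnitude $2^n$ is not new. Our contribution is the exact exponents, the matching lower bounds, the bound for the complement, and the criterion of Theorem \ref{thm-flow}. We know of no earlier source for these.

Other work extends the model or the specification. It covers global reachability for bounded phases \cite{Seth10}, collapsible stacks \cite{Hague13}, logics with stack modalities \cite{BD12}, and parity games \cite{MW20}.

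Making exponentially many copies of a word on the stacks is also the basis of the hardness proof in \cite{ABH08}. Our count of transitions adapts the argument of Mehlhorn \cite{Meh79} and Pippenger \cite{Pip80} for rectifier networks. Combining that argument with locally random matrices of low rank is an idea used by Find et al.\ \cite{Find13}. Balasubramanian, Chistikov and Majumdar \cite{BCM25} proposed multi-head pushdown automata as a source of hardness for model checking.

\section{Preliminaries}

This section fixes the notation and recalls two standard facts.

\medskip\noindent
{\bf Integers and words:}
We write $[i,j]$ for $\{i,\dots,j\}$, $\epsilon$ for the empty word, and $u^R$ for the mirror of $u$. Throughout, $n\ge1$ is the number of stacks and $m=2^{n-1}$.

\medskip\noindent
{\bf Finite state automata:}
Automata are nondeterministic and may have $\epsilon$-transitions. The size $|\A|$ is the total number of states, letters and transitions. We write $x\by{u}y$ if a path labelled $u$ leads from $x$ to $y$. A \emph{fooling set} is a family of pairs $(u_i,v_i)$ such that every $u_iv_i$ is accepted and, for $i\ne j$, at least one of $u_iv_j$ and $u_jv_i$ is rejected. Accepting paths for the words $u_iv_i$ are then in pairwise distinct states after $u_i$. So the automaton has at least as many states as there are pairs.

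\medskip\noindent
{\bf Running times:}
We use unit-cost random access machines whose words can address the tables that we build. The least model of a set of propositional Horn clauses is computable in linear time \cite{DG84}. Implicit constants are absolute in Sections \ref{sec-sys}--\ref{sec-ltl}.

\section{Ordered systems}\label{sec-sys}

We first study an auxiliary model, which has no bottom symbols and pops exactly one letter at each step.

Let $X$ be the disjoint union of alphabets $X_1,\dots,X_n$. A letter $a\in X_i$ has \emph{level} $\ell(a)=i$. Let $W=X_1^*\times\dots\times X_n^*$, with componentwise concatenation. We view each $X_i^*$ as a submonoid of $W$. Thus $w\in W$ is the product $w_1\cdots w_n$ of its components, and letters of different levels commute. The submonoids $W_{\ge i}$ and $W_{>i}$ are generated by the letters of level at least $i$ and greater than $i$, respectively.

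\begin{defi}[Ordered systems]
An ordered system $\Sy=(P,X,R)$ has a finite set $P$ of states and a finite set $R$ of rules $(p,a)\to(p',\alpha)$, with $p,p'\in P$, $a\in X$ and $\alpha\in W$. Such a rule allows the step from $(p,aw)$ to $(p',\alpha w)$ for every $w\in W_{\ge\ell(a)}$. Its left-hand side $(p,a)$ is called a \emph{head}.
\end{defi}

Let $\|\Sy\|$ be the total length of the right-hand sides $\alpha$, and let $|\Sy|=|P|+|X|+|R|+\|\Sy\|$. An \emph{$i$-run} is a possibly empty run that pops only letters of level at most $i$. If $u\in W_{\ge i}$, then an $i$-run from $(p,w)$ to $(p',w')$ can be performed \emph{above} $u$, that is, from $(p,wu)$ to $(p',w'u)$. Conversely, an $i$-run from $(p,wu)$ that pops no letter of $u$ is of this form.

Define $V_n=P$ and $V_{i-1}=V_i\times V_i$, so that $|V_i|=|P|^{2^{n-i}}$. Unfolding first components identifies $V_i$ with $P\times\prod_{j>i}V_j$. We write $x^0\in P$ and $x^j\in V_j$, for $j>i$, for the coordinates of $x\in V_i$. Explicitly, $p^0=p$, and for $x,z\in V_i$,
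\[
(x,z)^0=x^0,\qquad (x,z)^i=z,\qquad (x,z)^j=x^j\quad(j>i).
\]
Given $F\subseteq P$, put $D_n=F$ and $D_i=\{(y,y)\mid y\in V_{i+1}\}$ for $i<n$.

\begin{thm}\label{thm-sys}
Let $\Sy$ be an ordered system with $k$ states and let $F\subseteq P$. In time
$2^{O(n)}\big(\|\Sy\|\,k^{3m-1}+|\Sy|\,k^{2m-1}\big)$ one can compute:
\begin{enumerate}
\item all triples $(p,a,p')$ such that $(p,a)$ reaches $(p',\epsilon)$;
\item $\epsilon$-free automata $\A_1,\dots,\A_n$, where $\A_i$ has state set $V_i$ and alphabet $X_i$, with $O(|\Sy|k^{2m-1})$ transitions in total and with the following property. Let $Z_i(u)$ be the set of states from which $u$ leads to $D_i$ in $\A_i$. Then $(p,w)$ reaches $F\times\{\epsilon\}$ if and only if some $x\in Z_1(w_1)$ satisfies $x^0=p$ and $x^j\in Z_j(w_j)$ for all $j\in[2,n]$.
\end{enumerate}
\end{thm}

We prove the theorem in the next two subsections. We may assume that every rule $(p,a)\to(p',\alpha)$ has one of three forms:
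\begin{itemize}
\item[(N1)] $\ell(a)=1$, $\alpha\in X_1^*$ and $|\alpha|\le2$;
\item[(N2)] $\ell(a)>1$ and $\alpha\in X_1$;
\item[(N3)] $\ell(a)=1$ and $\alpha\in X_j$ for some $j>1$.
\end{itemize}
Indeed, for a rule with $\alpha=b_1\cdots b_r$, take fresh letters $d_t,e_t$ of level $1$. Replace the rule by $(p,a)\to(p',d_r)$ and $(p',d_0)\to(p',\epsilon)$. For $t\in[1,r]$, add $(p',d_t)\to(p',d_{t-1}b_t)$ if $\ell(b_t)=1$. Otherwise add $(p',d_t)\to(p',e_td_{t-1})$ and $(p',e_t)\to(p',b_t)$. After the first of these rules the others are forced, and together they have the effect of the old rule. No state is added. There are now $O(|\Sy|)$ rules, of which $\|\Sy\|$ push two letters. Transitions on fresh letters are deleted from the automata at the end.

\subsection{Summaries of runs}

For the moment, let the $\A_j$ be arbitrary $\epsilon$-free automata with state sets $V_j$ and alphabets $X_j$. For $x,y\in V_i$, we say that $v\in W_{>i}$ \emph{links} $x$ to $y$ if $y^j\by{v_j}x^j$ in $\A_j$ for all $j>i$. The direction is reversed because the letter pushed last is read first. For $i\ge2$, $x,y,z\in V_i$, $u\in X_i^*$ and $v\in W_{>i}$, the definition gives
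\begin{equation}\label{eq-link}
uv\text{ links }(x,z)\text{ to }(y,y)\iff v\text{ links }x\text{ to }y\text{ and }y\by{u}z\text{ in }\A_i.
\end{equation}

For $w\in W$, let $\sem w_i$ be the set of pairs $(x,y)\in V_i\times V_i$ for which there is an $i$-run from $(x^0,w)$ to some $(y^0,v)$, where $v\in W_{>i}$ links $x$ to $y$. We call this run a \emph{witness}. The relation $\sem w_i$ depends only on the automata $\A_j$ with $j>i$, and $\sem\epsilon_i$ is the identity.

\begin{lem}\label{lem-split}
Let $w\in W$ and $x,z\in V_i$.
\begin{enumerate}
\item[(a)] For $u\in X_i^*$, we have $(x,z)\in\sem{wu}_i$ if and only if $(x,y)\in\sem w_i$ and $(y,z)\in\sem u_i$ for some $y$.
\item[(b)] For $i\ge2$, we have $(x,z)\in\sem w_i$ if and only if there are $y\in V_i$, $u\in X_i^*$ and an $(i-1)$-run from $(x^0,w)$ to $(y^0,uv)$, such that $v\in W_{>i}$ links $x$ to $y$ and $(y,z)\in\sem u_i$.
\end{enumerate}
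In both cases, a witness for the left side splits into the two runs on the right side.
\end{lem}

\begin{proof}
Consider a witness for the left side. In (a), no letter of $u$ is popped while the part above $u$ contains a letter of level at most $i$. Cut the run at the first moment when this part contains no such letter. In (b), only letters of level less than $i$ are popped while such a letter is present. Cut the run at the first moment when none is present.

In both cases, the configuration at the cut is $(r,uv)$ with $u\in X_i^*$ and $v\in W_{>i}$. The remainder is an $i$-run from $(r,u)$ to some $(z^0,v')$, performed above $v$, and $v'v$ links $x$ to $z$. Put $y^0=r$, and for $j>i$ choose $y^j$ with $z^j\by{v'_j}y^j\by{v_j}x^j$. Then $v$ links $x$ to $y$ and $v'$ links $y$ to $z$, as required.

Conversely, perform the first run, above $u$ in case (a), and then perform the second run above $v$. Concatenating the paths in each $\A_j$ shows that the result is a witness.
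\end{proof}

We define the \emph{canonical} automata in the order $i=n,\dots,1$. For $a\in X_i$, the automaton $\A_i$ has the transition $x\by a y$ if and only if $(x,y)\in\sem a_i$.

\begin{lem}\label{lem-can}
The canonical automata satisfy the equivalence in Theorem \ref{thm-sys}(2). Moreover, for these automata and $i\ge2$,
\begin{equation}\label{eq-fold}
(x,z)\in\sem w_i\iff\big((x,z),(y,y)\big)\in\sem w_{i-1}\text{ for some }y\in V_i.
\end{equation}
\end{lem}

\begin{proof}
For $u\in X_i^*$, Lemma \ref{lem-split}(a) shows that $y\by u z$ in $\A_i$ if and only if $(y,z)\in\sem u_i$. So \eqref{eq-fold} follows from Lemma \ref{lem-split}(b) and \eqref{eq-link}.

Fix $w$. Call $x\in V_i$ \emph{good} if $(x,z)\in\sem{w_1\cdots w_i}_i$ for some $z\in D_i$. A state $p\in V_n$ is good exactly when $(p,w)$ reaches $F\times\{\epsilon\}$. The good elements of $V_1$ form the set $Z_1(w_1)$. For $i\ge2$, Lemma \ref{lem-split}(a) shows that $x\in V_i$ is good if and only if $(x,e)\in\sem{w_1\cdots w_{i-1}}_i$ for some $e\in Z_i(w_i)$. By \eqref{eq-fold}, this membership says that $(x,e)$ is a good element of $V_{i-1}$. Applying this for $i=n,\dots,2$ gives the equivalence.
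\end{proof}

\subsection{Computing the summaries}

We derive facts $[x,a,y]_i$, where $x,y\in V_i$ and $\ell(a)\le i$. Let $x[p']$ be $x$ with the coordinate $x^0$ replaced by $p'$. There are three saturation rules.
\begin{itemize}
\item[(S1)] Let $(p,a)\to(p',b_1\cdots b_r)$ have form (N1) or (N2), let $i=\ell(a)$, and let $x\in V_i$ with $x^0=p$. If $y_0=x[p']$ and $[y_{t-1},b_t,y_t]_i$ is derived for all $t\in[1,r]$, derive $[x,a,y_r]_i$.
\item[(S2)] Let $(p,a)\to(p',b)$ have form (N3), with $j=\ell(b)$. Let $x,y\in V_1$ agree outside the coordinates $0$ and $j$, with $x^0=p$ and $y^0=p'$. From $[y^j,b,x^j]_j$ derive $[x,a,y]_1$.
\item[(S3)] From $[(x,z),a,(y,y)]_{i-1}$ derive $[x,a,z]_i$.
\end{itemize}

\begin{lem}\label{lem-sat}
The fact $[x,a,z]_i$ is derivable if and only if $(x,z)\in\sem a_i$ for the canonical automata.
\end{lem}

\begin{proof}
({\bf The Only if direction}) Rule (S1) is sound because the step made by the rule can be put in front of a witness for $b_1\cdots b_r$. When $r=2$ we have $i=1$, and Lemma \ref{lem-split}(a) supplies this witness. In (S2), the step itself is a witness. Rule (S3) is sound by \eqref{eq-fold}.

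\smallskip\noindent
({\bf The If direction}) Let $\A'_j$ have the transitions $x\by a y$ such that $a\in X_j$ and $[x,a,y]_j$ is derivable. Let $\sem\cdot'_i$ denote the relations defined from these automata. We claim that $[x,a,z]_i$ is derivable whenever $(x,z)\in\sem a'_i$ and $\ell(a)\le i$. We use induction on the length of a witness and, for equal lengths, on $i$. A witness is never empty, since it must pop $a$.

Suppose that $\ell(a)=i$. If the first step uses a rule of form (N3), then $i=1$ and this is the only step. The linking condition is then the premise of (S2). Otherwise, the remaining steps are a shorter witness for $(x[p'],z)\in\sem{b_1\cdots b_r}'_i$. If $r=2$, split it by Lemma \ref{lem-split}(a). The induction hypothesis gives the premises of (S1).

Suppose that $\ell(a)<i$, and split the witness by Lemma \ref{lem-split}(b). The $(i-1)$-run pops $a$, so the witness for $(y,z)\in\sem u'_i$ is strictly shorter than the original one. Splitting it into letters and using the induction hypothesis, we obtain $y\by u z$ in $\A'_i$. By \eqref{eq-link}, the $(i-1)$-run is a witness for $((x,z),(y,y))\in\sem a'_{i-1}$. It is no longer than the original witness, so the induction hypothesis gives the premise of (S3). This proves the claim.

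If $\A'_j$ is canonical for all $j>i$, then $\sem\cdot'_i$ is the canonical relation. The claim and the first direction then prove the lemma for $i$, and show that $\A'_i$ is canonical. Downward induction on $i$ concludes the proof.
\end{proof}

It remains to count. In a derivable fact $[x,a,y]_i$, the pair $(x^0,a)$ is a head. For a given head and a given $i$, there are at most $k^{m-1}\cdot k^m$ such facts. This gives the bound on transitions. A rule that pushes two letters has $k^{m-1}\cdot k^m\cdot k^m$ instances of (S1). Every other rule has at most $k^{2m-1}$ instances of (S1) or (S2). There are at most $k^{2m-1}$ instances of (S3) for each head and each $i$. Every instance is a Horn clause with at most two premises and can be written in time $2^{O(n)}$. This gives the time bound. The triples in part (1) are the facts $[p,a,p']_n$, so Theorem \ref{thm-sys} is proved.

\section{Ordered multi-pushdown automata}\label{sec-ompa}

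We use the model of \cite{Atig12}, without assuming its normal form. We omit the input alphabet and the initial and final states, which play no role here.

\begin{defi}[Multi-pushdown automata]
An $n$-MPA is a tuple $\M=(n,Q,\Gamma,\Delta)$ with a finite set of states $Q$, a stack alphabet $\Gamma$ containing $\bot$, and a set $\Delta$ of transitions
\[
\langle q,\gamma_1,\dots,\gamma_n\rangle\to\langle q',\alpha_1,\dots,\alpha_n\rangle .
\]
Here $\gamma_i\in\Gamma\cup\{\epsilon\}$ and $|\alpha_i|\le2$. If $\gamma_i=\bot$ then $\alpha_i\in(\Gamma\setminus\{\bot\})^*\bot$, and otherwise $\alpha_i\in(\Gamma\setminus\{\bot\})^*$. It is an $n$-OMPA if, in every transition, $\gamma_i\ne\epsilon$ implies $\gamma_1=\dots=\gamma_{i-1}=\bot$. Its size is $|\M|=n+|Q|+|\Gamma|+|\Delta|$.
\end{defi}

A configuration is a tuple $(q,w_1,\dots,w_n)$ with $w_i\in(\Gamma\setminus\{\bot\})^*\bot$. A transition changes $q$ to $q'$ and replaces the prefix $\gamma_i$ of each $w_i$ by $\alpha_i$. We write $\Pre^*(C)$ for the set of configurations that can reach $C$.

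An \emph{$\M$-automaton} is a finite automaton over $\Gamma$ whose set of initial states is $Q$. It accepts $(q,w_1,\dots,w_n)$ if $w_1\cdots w_n$ leads from $q$ to a final state. The sets accepted in this way are called \emph{recognizable}, or regular.

We translate an OMPA $\M$ into an ordered system $\Sy(\M)$ with the same states. The alphabet $X_i$ is a copy $\{\gamma^{(i)}\mid\gamma\in\Gamma\}$ of $\Gamma$, and $X_1$ has one further letter $\sharp$. A configuration $c=(q,w_1,\dots,w_n)$ is encoded by $\hat c=(q,\sharp w_1^{(1)}\cdots w_n^{(n)})$. There are two kinds of rules.
\begin{itemize}
\item The \emph{auxiliary} rules are $(q,\sharp)\to(q,\epsilon)$ and $(q,\bot^{(j)})\to(q,\epsilon)$, for $q\in Q$ and $j<n$.
\item Each transition gives one \emph{main} rule $(q,a)\to(q',\sharp\alpha_1^{(1)}\cdots\alpha_n^{(n)})$. Here $a=\gamma_i^{(i)}$ for the largest $i$ with $\gamma_i\ne\epsilon$, and $a=\sharp$ if there is no such $i$.
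\end{itemize}
Note that $|\Sy(\M)|=O(n|\M|)$.

\begin{lem}\label{lem-enc}
$\M$ has a step from $c$ to $c'$ if and only if $\Sy(\M)$ goes from $\hat c$ to $\hat c'$ by some auxiliary steps followed by one main step. Every such sequence from $\hat c$ ends in an encoding, and at most $n$ consecutive auxiliary steps are possible from $\hat c$.
\end{lem}

\begin{proof}
Auxiliary steps keep the state and can only remove $\sharp,\bot^{(1)},\dots,\bot^{(n-1)}$, in this order. They can expose $\gamma^{(i)}$ exactly when the first $i-1$ stacks of $c$ are empty and $\gamma$ is on top of stack $i$. The main rule then restores $\sharp$, and the words $\alpha_j$ restore the removed bottom symbols. A main rule with $a=\sharp$ applies directly to $\hat c$.
\end{proof}

\section{Computing the set of predecessors for OMPA}

We can now prove the main upper bound. We also construct the complement directly, since determinization would only give $2^{O(N^{2m-1})}$ states.

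\begin{thm}\label{thm-pre}
Let $\M$ be an $n$-OMPA, let $\A$ be an $\M$-automaton accepting $C$, and let $N=|\M|+|\A|$.
\begin{enumerate}
\item An $\M$-automaton for $\Pre^*(C)$ with $O(N^{2m-1})$ states and $O(nN^{3m-1})$ transitions can be constructed in time $2^{O(n)}N^{3m}$.
\item An $\M$-automaton for the complement of $\Pre^*(C)$ can be constructed in time $2^{O(N^m)}$.
\end{enumerate}
\end{thm}

The theorem is a consequence of the following lemma, which we use again in the next section.

\begin{lem}\label{lem-aut}
Let $N\ge|\M|$. Let $\Sy$ be an ordered system of size $O(nN)$ over the letters of $\Sy(\M)$, with at most $N$ states that include $Q$. Let $F$ be a set of its states. Then the bounds of Theorem \ref{thm-pre} hold for the set $\{c\mid\hat c\text{ reaches }F\times\{\epsilon\}\}$ and for its complement.
\end{lem}

\begin{proof}
Compute the automata $\A_i$ of Theorem \ref{thm-sys}. This takes time $2^{O(n)}N^{3m}$, and they have $O(nN^{2m})$ transitions. We omit the superscripts of letters.

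(1) The automaton guesses the tuple $x$ of Theorem \ref{thm-sys}(2) and runs $\A_1,\dots,\A_n$ in turn. Its states are those of $Q$, one final state, and the tuples $(i,y,e_{i+1},\dots,e_n)$ with $y\in V_i$ and $e_j\in V_j$. Its transitions are:
\begin{itemize}
\item $q\by\epsilon(1,y,x^2,\dots,x^n)$, if $x^0=q$ and $x\by\sharp y$ in $\A_1$;
\item $(i,y,e_{i+1},\dots,e_n)\by\gamma(i,y',e_{i+1},\dots,e_n)$, if $\gamma\ne\bot$ and $y\by\gamma y'$ in $\A_i$;
\item $(i,y,e_{i+1},\dots,e_n)\by\bot(i+1,e_{i+1},\dots,e_n)$, if $y\in Z_i(\bot)$. For $i=n$, the target is the final state.
\end{itemize}
It is correct by Theorem \ref{thm-sys}(2). The number of tuples is at most $\sum_{i}N^{2^{n-i+1}-1}\le2N^{2m-1}$. Each transition arises from a transition of some $\A_i$ and one of at most $N^{m-1}$ tuples $(e_{i+1},\dots,e_n)$.

(2) This automaton guesses the sets $Z_j(w_j)$ and checks that the guesses are exact. For $Y\subseteq V_i$, let $\gamma^{-1}Y$ be the set of states of $\A_i$ with a $\gamma$-transition into $Y$. The states are those of $Q$, one final state, and the tuples $(i,Y_i,\dots,Y_n)$ with $Y_j\subseteq V_j$. The transitions are:
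\begin{itemize}
\item $q\by\epsilon(1,Y_1,\dots,Y_n)$, if no $x\in\sharp^{-1}Y_1$ has $x^0=q$ and $x^j\in Y_j$ for all $j\ge2$;
\item $(i,\gamma^{-1}Y_i,Y_{i+1},\dots,Y_n)\by\gamma(i,Y_i,Y_{i+1},\dots,Y_n)$, for $\gamma\ne\bot$;
\item $(i,Z_i(\bot),Y_{i+1},\dots,Y_n)\by\bot(i+1,Y_{i+1},\dots,Y_n)$, with the final state as target for $i=n$.
\end{itemize}
Reading backwards, we see that $w_1\cdots w_n$ is accepted from $(1,Y_1,\dots,Y_n)$ exactly when $Y_j=Z_j(w_j)$ for all $j$. So the first transition checks the negation of the condition in Theorem \ref{thm-sys}(2). Since $\sum_j|V_j|\le2N^m$, the size and the construction time are $2^{O(N^m)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-pre}]
Add to $\Sy(\M)$ a fresh copy $\bar p$ of each state $p$ of $\A$, with the rule $(\bar p,\sharp)\to(\bar p,\epsilon)$. Add $(q,\sharp)\to(\bar q,\sharp)$ for $q\in Q$. For a transition $p\by\epsilon p'$ of $\A$, add $(\bar p,\sharp)\to(\bar p',\sharp)$. For a transition $p\by\gamma p'$, add $(\bar p,\gamma^{(i)})\to(\bar p',\sharp)$ for all $i$. Let $F$ consist of the copies of the final states.

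By Lemma \ref{lem-enc}, a run from $\hat c$ simulates $\M$ until it enters a copied state, which it can do precisely at encodings. From then on, it pops the stacks in order and simulates $\A$ on them. Hence $\hat c$ reaches $F\times\{\epsilon\}$ if and only if $c\in\Pre^*(C)$. The system has at most $N$ states and size $O(nN)$, so Lemma \ref{lem-aut} applies.
\end{proof}

\section{Linear-time global model checking}\label{sec-ltl}

We show that infinite runs can be handled with the same exponents. Composing two predecessor computations, as in \cite{Atig12}, would multiply the exponents. We avoid this by finding all the repeating heads of one level in a single saturation.

\subsection{The repeated state reachability problem}

\begin{thm}\label{thm-rep}
Let $\M$ be an $n$-OMPA of size $N$ and let $G\subseteq Q$. The set of configurations having a run that visits $G$ infinitely often is accepted by an $\M$-automaton with $O(N^{2m-1})$ states and $O(nN^{3m-1})$ transitions, constructible in time $2^{O(n)}(4N)^{3m}$. An $\M$-automaton for its complement is constructible in time $2^{O(N^m)}$.
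\end{thm}

By Lemma \ref{lem-enc}, a configuration $c$ has such a run in $\M$ if and only if $\hat c$ has one in $\Sy(\M)$. Call a head $(p,a)$ of $\Sy(\M)$, with $i=\ell(a)$, \emph{repeating} if there is an $i$-run from $(p,a)$ to some $(p,aw)$, with $w\in W_{\ge i}$, in which at least one step starts in $G$.

\begin{lem}\label{lem-rep}
A configuration of $\Sy(\M)$ has a run that visits $G$ infinitely often if and only if it reaches some $(p,au)$ where $(p,a)$ is repeating and $u\in W_{\ge\ell(a)}$.
\end{lem}

\begin{proof}
$(\Leftarrow)$ Perform the repeating run above $u$, then above $wu$, and so on.

$(\Rightarrow)$ Let $i$ be the largest level that is popped infinitely often, and pass to a suffix that is an $i$-run. Consider the moments at which a letter of level $i$ is about to be popped. Call one of them \emph{low} if stack $i$ is at least as high at all the later ones. There are infinitely many low moments. So two of them have the same head $(p,a)$ and enclose a step that starts in $G$.

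Let $(p,au)$ be the configuration at the first of the two. No letter of $u$ is ever popped. This holds for levels above $i$ by the choice of the suffix, and for level $i$ because the moment is low. Hence the segment between the two moments is an $i$-run performed above $u$, and it shows that $(p,a)$ is repeating.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rep}]
For each level $i$ we build a system $\Sy_i$. It has the states $Q\times\{0,1\}$, on which it uses the rules of $\Sy(\M)$ that pop a level at most $i$. The bit is set to $1$ by a step that starts in $G$, and is otherwise unchanged. For each head $(p,a)$ of level $i$, it has a further state $s_{p,a}$, the rule $((p,1),a)\to(s_{p,a},\epsilon)$, and the rules $(s_{p,a},b)\to(s_{p,a},\epsilon)$ for all letters $b$. Then $(p,a)$ is repeating if and only if $((p,0),a)$ reaches $(s_{p,a},\epsilon)$.

There are at most $|\Delta|+2|Q|$ heads of level $i$, so $\Sy_i$ has at most $4N$ states. Also $\|\Sy_i\|=O(nN)$ and $|\Sy_i|=O(nN^2)$. Since $2m+1\le3m$, Theorem \ref{thm-sys}(1) finds all repeating heads in time $2^{O(n)}(4N)^{3m}$.

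Now add one state $f$ to $\Sy(\M)$. Add the rule $(p,a)\to(f,\epsilon)$ for each repeating head, and $(f,b)\to(f,\epsilon)$ for each letter $b$. Lemma \ref{lem-rep} and Lemma \ref{lem-aut}, with $F=\{f\}$, give the result.
\end{proof}

\subsection{$\omega$-regular properties}

Let the states of $\M$ be labelled by sets of atomic propositions. A configuration \emph{satisfies} an $\omega$-regular property $\varphi$ if all infinite runs from it do, and it \emph{violates} $\varphi$ otherwise.

\begin{thm}\label{thm-omega}
Let $\M$ be an $n$-OMPA, let $\B$ be a B\"uchi automaton for $\neg\varphi$ with one initial state, and let $N=|\M|\cdot|\B|$. The bounds of Theorem \ref{thm-rep} hold for the set of configurations violating $\varphi$ and for its complement, the set of those satisfying $\varphi$.
\end{thm}

\begin{proof}
The usual product of $\M$ and $\B$ is an $n$-OMPA of size at most $N$. Apply Theorem \ref{thm-rep} to it, taking for $G$ the states whose second component is accepting. In both resulting automata, rename $(q,b_0)$ to $q$, where $b_0$ is the initial state of $\B$, and keep only these states as initial.
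\end{proof}

For an LTL formula one can take $N=2^{O(|\varphi|)}|\M|$ \cite{VW86}.

\section{Lower bounds}

We now show that the size exponents cannot be lowered. From here on, $n$ is fixed and implicit constants may depend on it.

\begin{thm}\label{thm-lower}
For each of the following statements, there are $n$-OMPA $\M$ of arbitrarily large size $N$, with a state $q_f$, such that the statement holds for $C=\Pre^*(\{(q_f,\bot,\dots,\bot)\})$.
\begin{enumerate}
\item Every $\M$-automaton for $C$ has $\Omega(N^{2m-1})$ states.
\item Every $\M$-automaton for the complement of $C$ has $2^{\Omega(N^m)}$ states.
\item Every $\M$-automaton for $C$ has $\Omega\big(N^{3m-1}/(\log N)^{6m+1}\big)$ transitions.
\end{enumerate}
The same is true when $C$ is the set of configurations violating the fixed LTL formula $\mathsf G\,\neg\mathit{bad}$.
\end{thm}

All three arguments use only configurations with one particular state $q_0$. For the last assertion, add a state labelled $\mathit{bad}$ with a self-loop, and let $q_f$ enter it when all stacks are empty. On configurations with state $q_0$, the two definitions of $C$ then agree. So it suffices to treat predecessors.

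\subsection{Simulation of a register program by an OMPA}

Let $h\ge2$, $H=\mathbb Z_h^m$ and $H_0=\{z\in H\mid z_1=0\}$. We view an element of $H$ as the contents of $m$ registers. An \emph{operation} is a tuple $o=(o_1,\dots,o_m)$ of partial maps on $\mathbb Z_h$. It acts coordinatewise and can be executed when all $m$ values are defined. The operation $\mathit{inc}_k$ adds $1$ to register $k$, and $\mathit{zero}$ tests that all registers are $0$. For $x\in H$, fix a word $[x]$ of increments that adds $x$.

A \emph{register program} $\Pg$ has finitely many control states, among them $g_0$ and $g_f$, and one stack. Each rule changes the control state, pops at most one symbol, pushes at most two, and executes an operation. The program \emph{accepts} $(u,z)$ if, from state $g_0$ with stack $u$ and registers $z$, it can reach $g_f$ with an empty stack. Its size $|\Pg|$ counts control states, stack symbols and rules.

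\begin{lem}\label{lem-reg}
For every register program $\Pg$ there are an $n$-OMPA $\M$ with $h\le|\M|=O(h|\Pg|)$, states $q_0,q_f$, and stack contents $w_2^z,\dots,w_n^z$ for each $z\in H_0$, with the following property. For every stack word $u$ of $\Pg$,
\[
(q_0,u\bot,w_2^z,\dots,w_n^z)\in\Pre^*(\{(q_f,\bot,\dots,\bot)\})\iff\Pg\text{ accepts }(u,z).
\]
\end{lem}

\begin{proof}
There are $m-1$ nonempty sets $\pi\subseteq[2,n]$. Fix a bijection $\pi\mapsto k(\pi)$ from these sets to the registers $2,\dots,m$. Besides $\bot$ and the symbols of $\Pg$, the OMPA has the tagged symbols $(\sigma,\pi)$. Here $\sigma$ is an operation of $\Pg$, an increment, or one of two markers $\triangleright,\triangleleft$. Let $w_j^z$ be the word $(\triangleright[z])^R$, tagged with $\{j\}$ and followed by $\bot$.

\smallskip\noindent
{\bf First phase.} The state is a pair $(g,r)$ of a control state and a value of register $1$, and $q_0=(g_0,0)$. The OMPA simulates $\Pg$ on its first stack, but executes each operation $o$ on register $1$ only. In the same step it pushes $(o,\{j\})$ on every stack $j\ge2$. From a state $(g_f,r)$ with the first stack empty, it may push $(\triangleleft,\{j\})$ on every stack $j\ge2$ and enter $q_f$. If $\tau$ is the sequence of operations used, then each stack $j\ge2$ now holds $U^R$ tagged with $\{j\}$, where $U=\triangleright[z]\,\tau\,\triangleleft$.

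\smallskip\noindent
{\bf Second phase.} The states are $\mathbb Z_h\cup\{q_f\}$. Let $\B_k$ be the finite automaton on these states with the transitions $q_f\by\triangleright0$, $r\by o o_k(r)$ and $r\by\triangleleft q_f$. The OMPA can pop $(\sigma,\pi)$ from stack $\max\pi$ when the earlier stacks are empty. In doing so, it pushes $(\sigma,\pi\cup\{j\})$ on every stack $j>\max\pi$. Its state follows a $\sigma$-transition of $\B_{k(\pi)}$, forwards if $|\pi|$ is even and backwards if $|\pi|$ is odd.

\smallskip
Popping a block of symbols places its mirror on all later stacks. By induction on $j$, when stack $j$ becomes accessible it holds exactly one block for each $\pi$ with $\max\pi=j$. This block is $U$ if $|\pi|$ is even and $U^R$ if $|\pi|$ is odd, tagged with $\pi$. Each block is entered and left in $q_f$. It can be traversed exactly when $\tau$ can be executed on register $k(\pi)$ from the value $z_{k(\pi)}$. So the second phase can empty all stacks if and only if $\tau$ is also executable on the registers $2,\dots,m$.

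Each rule of $\Pg$ and each tagged symbol contributes $O(h)$ transitions, which gives the size bound.
\end{proof}

Put $\beta_z=\bot w_2^z\cdots w_n^z$. An $\M$-automaton for $C$ accepts $u\beta_z$ from $q_0$ exactly when $\Pg$ accepts $(u,z)$.

\subsection{The number of states}

Both programs in this subsection have constant size, so $N=\Theta(h)$.

\begin{proof}[Proof of Theorem \ref{thm-lower}(1)]
The stack symbols are the increments and $\mathit{zero}$, and the program pops and executes them. For $x,x'\in H$ and $z,z'\in H_0$, the word
\[
[-z]\,\mathit{zero}\,[x]\ \cdot\ [-x']\,\mathit{zero}\,\beta_{z'}
\]
is accepted if and only if $z=z'$ and $x=x'$. Splitting at the dot gives a fooling set with $|H_0|\,|H|=h^{2m-1}$ pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}(2)]
For $Y\subseteq H$, let $\langle Y\rangle$ list the blocks $[x]\#$ for $x\in Y$. The program chooses exactly one block before a separator $\$$ and exactly one after it. It executes these two blocks, discards the others, and finally executes $\mathit{zero}$. So it accepts $(\langle Y\rangle\$\langle-Y'\rangle,0)$ if and only if $Y\cap Y'\ne\emptyset$. Consider the $2^{h^m}$ pairs
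\[
\big(\langle Y\rangle\$,\ \langle-(H\setminus Y)\rangle\beta_0\big),\qquad Y\subseteq H.
\]
They form a fooling set for the complement, because for $Y\ne Y'$ one of $Y\setminus Y'$ and $Y'\setminus Y$ is nonempty.
\end{proof}

\subsection{The number of transitions}

Let $h=2^b$, $L=2mb$, $s=L+2$ and $T=4^ms^2$. We read a word $w\in\{0,1\}^L$ as $2m$ numbers $w_1,\dots,w_{2m}\in\mathbb Z_h$ written in binary. A set $K\subseteq\{0,1\}^L$ is \emph{thin} if, for every $j\in[0,L]$, it contains no product $AB$ with $A\subseteq\{0,1\}^j$, $B\subseteq\{0,1\}^{L-j}$ and $|A|=|B|=s$.

\begin{lem}\label{lem-thin}
There are maps $f_{t,k}:\mathbb Z_h\to\mathbb F_2$ and a bit $\eta$ such that the set
\[
K=\{w\mid f(w)=\eta\},\qquad\text{where } f(w)=\sum_{t=1}^{T}\prod_{k=1}^{2m}f_{t,k}(w_k)\in\mathbb F_2,
\]
is thin and has at least $h^{2m}/2$ elements.
\end{lem}

\begin{proof}
On uniformly random arguments, a nonzero $d$-linear form over $\mathbb F_2$ equals $1$ with probability between $2^{-d}$ and $1/2$. Indeed, by induction on $d$, fixing the first $d-1$ arguments leaves a nonzero linear form with probability at least $2^{1-d}$, and such a form equals $1$ with probability $1/2$.

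Choose the maps $f_{t,k}$ independently and uniformly. For a nonempty $Y\subseteq\{0,1\}^L$ and a fixed $t$, the sum $\sum_{w\in Y}\prod_kf_{t,k}(w_k)$ is a $2m$-linear form in $f_{t,1},\dots,f_{t,2m}$. It is nonzero, as one sees by taking the indicator functions of the coordinates of one word of $Y$. By independence over $t$,
\[
0\le\mathbb E\,(-1)^{\sum_{w\in Y}f(w)}\le(1-2^{1-2m})^T\le2^{-s^2}.
\]
Let $Y_0$ be a set of $s^2$ words and let $\eta$ be a bit. Expanding the product over the subsets of $Y_0$, we get
\[
\Pr[f=\eta\text{ on }Y_0]=\mathbb E\prod_{w\in Y_0}\frac{1+(-1)^{f(w)+\eta}}2\le2^{-s^2}\big(1+2^{s^2}2^{-s^2}\big)=2^{1-s^2}.
\]
There are at most $(L+1)2^{Ls}$ products $AB$ to exclude, and two values of $\eta$. So $f$ is constant on one of these products with probability at most $(L+1)2^{2-2s}<1$. Hence, for some choice of the maps, both $f^{-1}(0)$ and $f^{-1}(1)$ are thin. Let $K$ be the larger of the two.
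\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}(3)]
Put $\alpha_z=[-z]\,\mathit{zero}$. On a stack $\alpha_zw$ with $w\in\{0,1\}^L$, the program does the following.
\begin{enumerate}
\item It pops and executes $\alpha_z$.
\item It pops $mb$ bits and loads them into the registers, using the maps $r\mapsto2r$ and $r\mapsto2r+1$.
\item For $t=1,\dots,T$, it pushes the bit $\prod_{k\le m}f_{t,k}(w_k)$. This takes $2^m$ rules for each $t$, whose operations are partial identities testing the $m$ factors.
\item It performs arbitrary increments, so that the registers hold an arbitrary $y\in H$.
\item For $t=T,\dots,1$, it pops a bit, multiplies it by $\prod_{k\le m}f_{t,m+k}(y_k)$, and adds the result to a parity kept in the control. It requires the total to be $\eta$.
\item It pops the remaining $mb$ bits and tests that they are the bits of $y$.
\end{enumerate}
The program has size $O(b^2)$, so $h\le N=O(hb^2)$. Let $\A$ be an $\M$-automaton for $C$. For $z,z'\in H_0$ and $w\in\{0,1\}^L$,
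\begin{equation}\label{eq-test}
\A\text{ accepts }\alpha_zw\beta_{z'}\text{ from }q_0\iff z=z'\text{ and }w\in K.
\end{equation}

For a state $r$ of $\A$ and $j\in[0,L]$, define
\begin{align*}
A_z(r,j)&=\{u\in\{0,1\}^j\mid\alpha_zu\text{ leads from }q_0\text{ to }r\},\\
B_z(r,j)&=\{v\in\{0,1\}^{L-j}\mid v\beta_z\text{ is accepted from }r\}.
\end{align*}
By \eqref{eq-test}, their product lies in $K$. So one of the two sets has fewer than $s$ elements.

For each $(z,w)\in H_0\times K$, fix an accepting path for $\alpha_zw\beta_z$ and consider its segment that reads $w$. Mark each state $r$ on the segment with the number $j$ of letters of $w$ read so far. At the start $|A_z|=1$, and at the end $|B_z|=1$. Take the last transition $e$ of the segment whose source $(r,j)$ has $|A_z(r,j)|<s$. Its target $(r',j')$ either ends the segment or has $|A_z(r',j')|\ge s$. In both cases $|B_z(r',j')|<s$. Charge $(z,w)$ to $(e,j)$.

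The word $w$ consists of a word of $A_z(r,j)$, the label of $e$, and a word of $B_z(r',j')$. So for a given $z$, fewer than $s^2$ words are charged to $(e,j)$. Distinct $z$ and $z'$ cannot both charge $(e,j)$, since splicing the two paths at $e$ would contradict \eqref{eq-test}. Therefore the number of transitions of $\A$ is at least
\[
\frac{|H_0|\,|K|}{(L+1)s^2}=\Omega\Big(\frac{h^{3m-1}}{b^3}\Big)=\Omega\Big(\frac{N^{3m-1}}{(\log N)^{6m+1}}\Big).\qedhere
\]
\end{proof}

\subsection{The running time}

The size of the output is a lower bound on the time needed to write it. This places the time exponent of Theorem \ref{thm-pre}(1) between $3m-1$ and $3m$. We do not close this gap, but we relate it to a known problem.

\begin{prop}\label{prop-time}
Let $0<\delta\le1$. Suppose that an automaton for $\Pre^*(C)$ can always be constructed in time $O(N^{3m-\delta})$, in the setting of Theorem \ref{thm-pre}. Then the language of every two-way nondeterministic pushdown automaton with $m$ heads can be recognized in time $O(|w|^{3m-\delta})$ on input $w$.
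\end{prop}

\begin{proof}
We may assume that the machine accepts by final state and empty stack, and pushes at most two symbols at a time. Put $h=|w|+2$, allowing for the endmarkers, and let register $k$ hold the position of head $k$. Testing the scanned letter and moving the head is a partial map on $\mathbb Z_h$. So the machine, run on $w$, is a register program of constant size. The OMPA of Lemma \ref{lem-reg} can be built in time $O(h)$. Acceptance of $w$ then amounts to the membership of one configuration of constant length, with $z=0$, in its set of predecessors. This can be tested in time linear in the size of the constructed automaton.
\end{proof}

The conclusion of the proposition is the negation of the 2NPDA$(m)$ hypothesis of \cite{BCM25}.

\section{Beyond the ordering constraint}

In this section the ordering is replaced by an arbitrary restriction definable in monadic second-order logic (MSO). We consider \emph{complete} runs of $n$-MPA, that is, finite runs that end with all stacks empty.

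The \emph{shape} of a transition records, for each $i$, the length of $\alpha_i$ and whether $\gamma_i$ is $\epsilon$, $\bot$ or another symbol. The \emph{graph} of a complete run from $(q,w_1,\dots,w_n)$ has as vertices the steps of the run and the positions $0,1,\dots$ of the word $qw_1\cdots w_n$. It has three kinds of edges.
\begin{itemize}
\item \emph{Word edges} lead from each position to the next.
\item \emph{Control edges} form a path from position $0$ through all the steps, in order.
\item A \emph{stack edge} leads from the position or step that supplies an occurrence of a symbol other than $\bot$ to the step that pops it. Its colour gives the stack $i$ and, for a pushed symbol, its place in $\alpha_i$.
\end{itemize}
Vertex colours give the shapes of the steps, the positions that hold $\bot$, and the end of the control path. The graph records no states and no other symbols.

A \emph{restriction} is a class $\K$ of run graphs that is the class of finite models of an MSO sentence. The orders of the steps and of the positions are MSO-definable, and the stack discipline can be expressed using them. So every MSO property of run graphs gives a restriction. Examples are the ordering constraint and any fixed bound on contexts or phases. Let $\Pre^*_\K(\M,q_f)$ be the set of configurations having a complete run that ends in $q_f$ and whose graph is in $\K$.

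\begin{defi}[Flow number]
A \emph{flow at $t$} in a run graph is a family of vertex-disjoint paths, each joining a position at most $t$ to a position greater than $t$. The paths use only control and stack edges, in either direction. The flow number of $\K$ is the supremum of the number of paths in a flow, over all graphs of $\K$ and all $t$.
\end{defi}

\begin{thm}\label{thm-flow}
Fix a restriction $\K$ with flow number $\kappa$.
\begin{enumerate}
\item The set $\Pre^*_\K(\M,q_f)$ is recognizable for all $n$-MPA $\M$ and all $q_f$ if and only if $\kappa$ is finite.
\item If $\kappa$ is finite, then $O(|\M|^{\max(\kappa,1)})$ states suffice, and there are arbitrarily large $\M$ for which $\Omega(|\M|^{\max(\kappa,1)})$ states are necessary. The constants depend on $\K$.
\item If $\kappa$ is finite and $\K$ has bounded tree-width, then such an automaton is computable from $\M$ and $q_f$.
\end{enumerate}
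\end{thm}

We use Menger's theorem and two standard facts about MSO \cite{CE12}. The first is the composition theorem. For a fixed signature and a fixed number of distinguished vertices, there are finitely many MSO types of quantifier rank $r$, each defined by a computable formula. When two structures are glued along distinguished vertices, their types determine the type of the result. The second fact is that satisfiability of MSO sentences over finite graphs of a given tree-width is decidable.

\subsection{Constructing the automaton}

Assume that $\kappa$ is finite, and let $r$ be the quantifier rank of the sentence defining $\K$. A \emph{solution} is a graph of $\K$ labelled so as to describe a run of $\M$ that ends in $q_f$. Steps are labelled by transitions, position $0$ by a state, and the other positions by stack symbols. Correctness of a labelling is a local condition. Each label must fit the colours of its vertex, with $q_f$ reached at the end of the control path. Moreover, the two ends of each control or stack edge must agree on the state or symbol that it carries.

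A \emph{cut at $t$} is a pair $(A,B)$ of sets of steps such that:
\begin{itemize}
\item $A\cup B$ contains all steps, and no edge joins $A\setminus B$ to $B\setminus A$;
\item $A$ contains the steps adjacent to positions at most $t$, and $B$ those adjacent to positions greater than $t$.
\end{itemize}
Its \emph{order} is $|A\cap B|$. A cut $(A',B')$ at $t+1$ \emph{follows} it if $A\subseteq A'$ and $B'\subseteq B$.

\begin{lem}\label{lem-cuts}
Every graph of $\K$ has cuts of order at most $\kappa$, one at each position, such that each follows the previous one.
\end{lem}

\begin{proof}
A position is adjacent to at most one step. So disjoint paths of steps between the neighbours of the two groups of positions extend to a flow. By Menger's theorem, the minimum order of a cut at $t$ is at most $\kappa$.

Let $(A,B)$ and $(A',B')$ be minimum cuts at $t$ and $t+1$. Then $(A\cap A',B\cup B')$ is a cut at $t$, and $(A\cup A',B\cap B')$ is a cut at $t+1$. The sum of their orders is $|A\cap B|+|A'\cap B'|$, so both are minimum. The second one follows $(A,B)$. We can therefore choose the cuts one after the other.
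\end{proof}

From now on, cuts have order at most $\kappa$ and come with an enumeration of $A\cap B$. The \emph{left part} of a cut at $t$ is the subgraph induced by $A$ and the positions $[0,t]$. Its \emph{boundary} consists of $A\cap B$ and position $t$. Only boundary vertices have neighbours outside the left part. The \emph{profile} of a cut in a solution consists of the labels of $A\cap B$ and the rank-$r$ type of the unlabelled left part, with the boundary distinguished. There are $O(|\M|^\kappa)$ profiles.

\begin{lem}\label{lem-swap}
Suppose that cuts in solutions $G$ and $G'$ have the same profile. Replacing the left part of $G'$ by that of $G$ gives a solution. A cut that follows the given cut of $G'$ becomes a cut of the new solution, and keeps its profile.
\end{lem}

\begin{proof}
The new graph is in $\K$ by the composition theorem. The boundary steps have the same labels in $G$ and $G'$. The boundary position takes its label from $G$, and it is joined to the outside by a word edge at most. Hence all local conditions hold.

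Let $(A',B')$ follow the given cut $(A,B)$ of $G'$. Its left part contains the replaced part. Since $B'\subseteq B$, no vertex of $B'$ is a non-boundary vertex of the replaced part. So we obtain a cut with the same boundary, whose left part has undergone the same replacement. Its type is unchanged, again by the composition theorem.
\end{proof}

The states of the automaton are those of $Q$ and the profiles. It has a transition $q\by\epsilon\sigma$ if some solution starting in $q$ has a cut at $0$ with profile $\sigma$. It has a transition $\sigma\by\gamma\sigma'$ if, in some solution, a cut at $t$ with profile $\sigma$ is followed by a cut with profile $\sigma'$, and position $t+1$ is labelled $\gamma$. A profile is final if it occurs at the last position of some solution.

By Lemma \ref{lem-cuts}, every configuration of $\Pre^*_\K(\M,q_f)$ is accepted. Conversely, suppose that $u$ leads from $q$ to a profile $\sigma$. Then some solution whose word begins with $qu$ has a cut at $|u|$ with profile $\sigma$. This follows by induction on $|u|$: by Lemma \ref{lem-swap}, we may insert the left part obtained so far into the solution that justifies the next transition. If $\sigma$ is final, one more replacement gives a solution whose word is exactly $qu$. This proves recognizability and the upper bound in (2).

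Whether a given transition exists, or a given profile is final, is the satisfiability in $\K$ of a computable MSO sentence. The sentence quantifies over the labelling, the cuts and their boundaries, and specifies the types of the left parts. This is decidable under bounded tree-width, which proves (3).

\subsection{Optimality of the flow number}

For a finite nonempty set $D$, we define an $n$-MPA $\M_D$. Its states, and its stack symbols other than $\bot$, are a blank $\Box$ and the pairs $(d,+)$ and $(d,-)$ for $d\in D$. Let $q_f=\Box$. The \emph{$d$-charge} of a word is its number of letters $(d,+)$ minus its number of letters $(d,-)$.

We include every transition that has at most two occurrences of such pairs and preserves all charges of the word $qw_1\cdots w_n$. Two pairs in one transition must then have the same $d$, so $|\M_D|=\Theta(|D|)$. Every configuration of $\Pre^*_\K(\M_D,q_f)$ has all charges equal to zero.

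Take a flow of $k$ paths at $t$ in a graph of $\K$. Orient the paths from their ends in $[0,t]$ to their other ends, and choose $d_1,\dots,d_k\in D$. Let an edge of path $i$ carry $(d_i,+)$ if it is traversed forwards, and $(d_i,-)$ otherwise. Let all other control and stack edges carry $\Box$. A step lies on at most one path, which enters it once and leaves it once, so the step preserves all charges. We have thus defined a solution. Split its word after position $t$ as $uv$. The pairs in $u$ are the $(d_i,+)$, and those in $v$ are the $(d_i,-)$.

If $\kappa$ is infinite, let $D$ be a singleton. For every $k\ge1$ we get an accepted word $u_kv_k$ in which $u_k$ has charge $k$. Infinitely many $u_k$ contain the same number of symbols $\bot$. For distinct $k,k'$ among these, $u_kv_{k'}$ is the word of a configuration with nonzero charge. We obtain an infinite fooling set, which completes the proof of (1).

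If $1\le\kappa<\infty$, fix a flow of $\kappa$ paths, let $D=[1,\kappa]\times[1,h]$, and choose each $d_i$ in $\{i\}\times[1,h]$. Different choices give different charges to $u$, so we obtain a fooling set with $h^\kappa$ pairs. If $\kappa=0$, the initial states alone give the bound $\Omega(|\M_D|)$. This completes the proof of Theorem \ref{thm-flow}.

\medskip
Comparing Theorem \ref{thm-flow}(2) with Theorems \ref{thm-pre} and \ref{thm-lower}, we see that the ordering constraint on $n\ge2$ stacks has flow number exactly $2^n-1$.

\section{Conclusion}

For every fixed number $n$ of stacks, the automata produced by global model checking of OMPA have optimal exponent $2^n-1$ for states and $3\cdot2^{n-1}-1$ for transitions. Their complements have optimal size $2^{\Theta(N^{2^{n-1}})}$. For complete runs, the exponent for states is an instance of a general rule, which also identifies the MSO-definable restrictions that always give recognizable sets of predecessors.

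Two questions remain open. The first is the exact time exponent, which lies between $3\cdot2^{n-1}-1$ and $3\cdot2^{n-1}$. The second is whether the exponent for transitions can also be described by a graph parameter for every restriction.

\end{document}
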